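\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vmu}{\boldsymbol{\mu}}
\newcommand{\vphi}{\boldsymbol{\phi}}
\newcommand{\vchi}{\boldsymbol{\chi}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\mx}[1]{\|#1\|_{\max}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

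\title{A cubic law for the benefit of cooperation\\ in distributed relative localization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In relative localization, the nodes of a network estimate their own values from noisy measurements of the differences along the edges. For uncorrelated noises of variance $\sigma^2$ and uncorrelated priors of variance $\nu^2$, Rossi, Frasca and Fagnani bounded the time that gradient descent needs to bring the average mean square error within a factor $1+\eps$ of that of the best linear estimator. Their bound is free of the number of nodes, but has order $d\log d$ in the maximum degree $d$. In the same model we prove that, at every node of every simple graph, using only the measurements within $t$ hops increases the mean square error by at most $\nu^4/(\sigma^2t^3)$. This bound involves no degree, and its constant $1$ is asymptotically sharp. Hence, for fixed $\sigma,\nu,\eps$, every single node is near-optimal after $O(d^{1/3})$ rounds of unrestricted messages. For Gaussian data and small $\eps$, no algorithm achieves a smaller order at the worst node of the worst graph. If coefficients may be precomputed from the graph, then $O(d^{1/3}\log d)$ rounds suffice for a randomized linear algorithm in which each node broadcasts one scalar per round.
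\end{abstract}

\section{Introduction}
This paper asks how long a sensor must cooperate with the rest of its network in order to localize itself. Each node of a graph has an unknown value, about which some prior information is available, and each edge carries a noisy measurement of the difference between its endpoints. Nodes exchange messages with their neighbors, and aim at an accuracy close to that of an estimator which sees all the measurements.

\subsection*{Contribution}
Let $\sigma^2$ and $\nu^2$ be the variances of the noise and of the prior, let $d$ bound the degrees, and put
\[
\gamma=\sigma^2/\nu^2,\qquad \alpha=1+d/\gamma .
\]
The main result of Rossi, Frasca and Fagnani~\cite{RFF13}, with the largest step size that it allows, says that gradient descent is within a factor $1+\eps$ of the optimal \emph{average} error after $\frac\alpha2\log\frac{2\alpha}{\eps}$ rounds. We shorten this time and obtain the guarantee at \emph{each} node. The model is that of~\cite{RFF13}; in particular, a pair of nodes shares at most one measurement.

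Our starting point is a bound which involves no parameter of the graph. If a node uses the measurements within distance $t$, then its excess mean square error is at most
\[
\frac{\nu^4}{\sigma^2\,t^3},
\]
and this bound is asymptotically attained (Theorem~\ref{thm:cubic} and Proposition~\ref{prop:sharp}). A node of degree $d_v$ can thus stop after $\lceil((d_v+\gamma)/(\gamma^2\eps))^{1/3}\rceil$ rounds, whatever the rest of the network looks like.

We then determine the optimal worst-case time for all nodes to be near-optimal, when messages are unrestricted. Up to absolute multiplicative and additive constants, it is
\[
\sqrt\alpha\,\log\Big(1+\big(\eps\max\{1,\gamma\sqrt\alpha\}\big)^{-1/3}\Big).
\]
The upper bound always holds. The lower bound holds against all algorithms, for Gaussian data with $d\ge2$, $\gamma\le d/3$ and $\eps\le10^{-6}/(1+\gamma)$ (Theorem~\ref{thm:time}).

Finally, long messages are not needed. With one scalar broadcast per node per round, as in~\cite{RFF13}, and for $\eps\le1$, all nodes are near-optimal after
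\[
O\Big(\min\Big\{\sqrt\alpha,\ \Big(\frac{\alpha}{\gamma\eps}\Big)^{1/3}\Big\}\log\frac{2\alpha}\eps\Big)
\]
rounds (Theorem~\ref{thm:scalar}). This algorithm is linear and randomized and, unlike gradient descent, uses coefficients computed beforehand from the graph.

\subsection*{Related Literature}
The analysis of~\cite{RFF13} was extended in~\cite{RFF17} to weighted relative and absolute measurements, again for a gradient algorithm. Estimators restricted to subgraphs are studied through electrical networks in~\cite{BH08}. Quantitative locality results for network optimization include~\cite{RT15,BRSWP20}, and the scheme of collecting a neighborhood and solving the truncated problem is used in~\cite{BRSWP20}. The rate obtained there, like the classical decay estimate of~\cite{DMS84}, comes from polynomial approximation and is governed by the square root of a condition number. In our problem that method gives times of order $\sqrt d$, up to logarithms, which is the best earlier dependence on $d$ that we know of. General distributed Laplacian solvers, such as~\cite{ALHZG21}, have round bounds which depend on global parameters of the network.

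The exponent three has a precedent in the theory of infinite graphs. Graphs of at most cubic volume growth are stochastically complete~\cite{GHM12}, and the antitrees of Wojciechowski~\cite{W11} show that this threshold is sharp. Our extremal graphs are finite antitrees, and we use the radial recursion familiar from~\cite{W11,KLW13}. Lemma~\ref{lem:growth} can be read as a quantitative, finite counterpart of that threshold. The scalar algorithm borrows random delays from~\cite{LMR94} and variance reduction in the style of~\cite{JZ13}.

\subsection*{Paper organization}
Section~\ref{sec:problem} sets up the model and Section~\ref{sec:algo} describes the neighborhood algorithm. Section~\ref{sec:analysis} proves the cubic law and the bounds on the stopping time. Section~\ref{sec:scalar} treats scalar messages and makes the comparison with~\cite{RFF13}. The last section lists some open questions.

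\subsection*{Notation}
Vectors are in boldface, $\ee_v$ is a coordinate vector, and $\mathbf 1$ is the all-ones vector. Inequalities between vectors or matrices are entrywise, $a_+=\max\{a,0\}$, and $\|\cdot\|_2$ is the Euclidean or spectral norm. The Chebyshev polynomial of degree $k$ is $T_k$. Logarithms are natural, and the constants in $O(\cdot)$ are absolute unless parameters are declared fixed.

\section{The relative localization problem}\label{sec:problem}
Let $\G=(V,E)$ be a connected simple graph with $N\ge2$ nodes and degrees $d_v\le d$. Let $A$ be its incidence matrix and $L=A^\top A$ its Laplacian. The measurements are
\[
\bb=A\bar\xx+\nn ,
\]
where $\bar\xx$ has known mean $\xx_0$ and covariance $\nu^2I$, while $\nn$ is independent of $\bar\xx$, with mean zero and covariance $\sigma^2I$. Subtracting $A\xx_0$ from $\bb$, we take $\xx_0=\mathbf 0$. Put
\[
S=L+\gamma I,\qquad \yy=A^\top\bb,\qquad \xx^*=S^{-1}\yy .
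\]
Recall that the principal submatrices of $S$ have nonnegative inverses, and that $S^{-1}$ is positive because $\G$ is connected.

The error $\xx^*-\bar\xx=S^{-1}(A^\top\nn-\gamma\bar\xx)$ has covariance $\sigma^2S^{-1}$ and is uncorrelated with $\bb$. Thus $\xx^*$ is the best linear estimator, and for Gaussian data it is the best of all estimators. Its mean square error at $v$ is
\begin{equation}\label{eq:Hinf}
H_\infty(v)=\sigma^2(S^{-1})_{vv}\ge\frac{\sigma^2}{S_{vv}}=\frac{\sigma^2}{d_v+\gamma}\ge\frac{\nu^2}{\alpha}.
\end{equation}

In a distributed algorithm, each node starts with the measurements on its own edges and exchanges messages with its neighbors in synchronous rounds. Knowledge of the graph and randomness independent of the data are allowed. For the estimate $x_v[t]$ held after $t$ rounds, let $H_t(v)=\E(x_v[t]-\bar x_v)^2$. If the estimate is linear in $\bb$, possibly with random coefficients, then
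\begin{equation}\label{eq:pyth}
H_t(v)=H_\infty(v)+\E(x_v[t]-x^*_v)^2 .
\end{equation}
We study the stopping time
\[
t_\eps=\inf\{t:\ H_t(v)\le(1+\eps)H_\infty(v)\text{ for all }v\in V\}.
\]
The stopping time of~\cite{RFF13} compares only the averages $H_t$ and $H_\infty$ of these errors over $V$.

\section{Definition of the algorithm}\label{sec:algo}
Fix a node $v$ and let $B_t$ be the set of nodes at distance at most $t$ from it. Let $A_t$, $\bb_t$ and $S_t=A_t^\top A_t+\gamma I$ refer to the subgraph induced by $B_t$. In the \emph{neighborhood algorithm}, nodes forward all the edges and measurements that they have learned, and $v$ outputs
\begin{equation}\label{eq:algo}
x_v[t]=(S_t^{-1}A_t^\top\bb_t)_v .
\end{equation}
This requires node labels, but no advance knowledge of the graph or of $d$. By Section~\ref{sec:problem}, applied to the subgraph,
\[
H_t(v)=\sigma^2R_t,\qquad\text{where } R_t=(S_t^{-1})_{vv}.
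\]
We also write $R_\infty=(S^{-1})_{vv}$.

\begin{remark}[Other algorithms]\label{rem:all}
After $t$ rounds, the output of any algorithm at $v$ depends on the data only through $\bb_{t+1}$. For Gaussian data, every algorithm therefore has $H_t(v)\ge\sigma^2R_{t+1}$.
\end{remark}

\section{Analysis}\label{sec:analysis}
We work with the forms
\[
\En_t(\ff,\vg)=\sum_{\{u,w\}\in E,\ u,w\in B_t}(f_u-f_w)(g_u-g_w)+\gamma\sum_{u\in B_t}f_ug_u ,
\]
and write $\En_t(\ff)=\En_t(\ff,\ff)$. On $\R^{B_t}$ this is the inner product given by $S_t$.

\subsection{Stability properties}
For $t\ge1$, let $\mathcal D_t\subseteq\R^{B_t}$ consist of the vectors supported in $B_{t-1}$. Its $\En_t$-orthogonal complement is
\[
\mathcal H_t=\{\ff:\ S_t\ff=0\text{ on }B_{t-1}\}.
\]
Decompose $\hh^t=S_t^{-1}\ee_v$ as $\vg^t+\ff^t$, with $\vg^t\in\mathcal D_t$ and $\ff^t\in\mathcal H_t$. Since $\En_t(\hh^t,\ff)=f_v$ for all $\ff$, we have $R_t=R_t^0+\Delta_t$, where $R_t^0=g^t_v=\En_t(\vg^t)$ and
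\begin{equation}\label{eq:Delta}
\Delta_t=f^t_v=\En_t(\ff^t)=\max\{f_v^2:\ \ff\in\mathcal H_t,\ \En_t(\ff)\le1\}.
\end{equation}

\begin{proposition}[Monotone convergence]\label{prop:mono}
The sequence $R_t$ is nonincreasing and equals $R_\infty$ once $B_t=V$. For $t\ge1$, we have $R_t-R_\infty\le\Delta_t$.
\end{proposition}
\begin{proof}
We have $R_t=\max_{\ff\in\R^V}\{2f_v-\En_t(\ff)\}$, and $\En_t(\ff)$ increases with $t$ to $\ff^\top S\ff$. Restricting the maximum to vectors supported in $B_{t-1}$ gives $R_t^0$. For these vectors $\En_t(\ff)=\ff^\top S\ff$, so $R_t^0\le R_\infty$.
\end{proof}

\subsection{Transient mean-square performance}
By~\eqref{eq:Delta}, we need a lower bound on the energy of a solution of $S\ff=0$ in terms of its value at $v$. The next lemma is the key step.

\begin{lemma}[Cubic growth]\label{lem:growth}
Consider a finite simple graph, not necessarily connected, and an integer $t\ge1$. Let $\ff$ be a positive vector with $f_v>1$ and $S\ff\le0$ on $B_{t-1}$, and put $\phi_u=(1-1/f_u)_+$. Then
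\[
\vphi^\top S\ff\ge\gamma^2t^3/4 .
\]
\end{lemma}
\begin{proof}
Call \emph{layer} $k$ the set of nodes at distance $k$ from $v$. Let $C_k$ be the set of edges $e=(u,w)$ with $u$ in layer $k$ and $w$ in layer $k+1$. For such an edge put
\[
\xi_e=\phi_u(f_w-f_u),\qquad \delta_e=(\phi_w-\phi_u)(f_w-f_u).
\]
Let $p_u=f_u\phi_u=(f_u-1)_+$, let $P_k$ be the sum of $p_u$ over layer $k$, and set
\[
X_k=\En_k(\vphi,\ff),\qquad D_k=\sum_{e\in C_k}\delta_e,\qquad Y_k=X_k+D_k,\qquad Y_{-1}=0 .
\]
As $\phi_u$ is a nondecreasing function of $f_u$, every edge and every node contributes a nonnegative term to $\vphi^\top S\ff$. Hence
\begin{equation}\label{eq:g1}
0<X_0\le X_k\le\vphi^\top S\ff,\qquad \gamma P_k\le X_k-Y_{k-1}.
\end{equation}

Let $k<t$. Summing $\phi_u(S\ff)_u\le0$ over $B_k$ gives $X_k\le\sum_{C_k}\xi_e$. Let $C_k^+$ be the set of edges in $C_k$ with $\xi_e>0$, that is, with $f_w>f_u>1$. This set is nonempty because $X_k>0$. On it, $\delta_e=(f_w-f_u)^2/(f_uf_w)>0$ and
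\[
\xi_e(\xi_e+\delta_e)=\phi_u\phi_w(f_w-f_u)^2=p_up_w\delta_e .
\]
By the Cauchy--Schwarz inequality and the absence of parallel edges,
\begin{equation}\label{eq:g2}
\frac{X_kY_k}{D_k}=X_k+\frac{X_k^2}{D_k}\le\sum_{C_k^+}\Big(\xi_e+\frac{\xi_e^2}{\delta_e}\Big)=\sum_{C_k^+}p_up_w\le P_kP_{k+1}.
\end{equation}

Now put $a_0=1$ and $J_{-1}=0$, and define $J_k$ and $a_{k+1}$ recursively by $X_k=a_kJ_k$ and $Y_k=a_{k+1}J_k$. Then $D_k=(a_{k+1}-a_k)J_k$, and~\eqref{eq:g1} gives $\gamma P_k\le a_k(J_k-J_{k-1})$. In particular both sequences are nondecreasing. Substituting in~\eqref{eq:g2}, we get
\begin{align*}
\gamma^2&\le(a_{k+1}-a_k)\,\frac{(J_k-J_{k-1})(J_{k+1}-J_k)}{J_k}\\
&\le(a_{k+1}-a_k)\big(\sqrt{J_{k+1}}-\sqrt{J_{k-1}}\big)^2,
\end{align*}
where the last step uses $J_k+J_{k-1}J_{k+1}/J_k\ge2\sqrt{J_{k-1}J_{k+1}}$. Take cube roots and sum over $0\le k<t$. H\"older's inequality yields
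\[
t\gamma^{2/3}\le a_t^{1/3}\big(2\sqrt{J_t}\big)^{2/3}=(4X_t)^{1/3},
\]
and~\eqref{eq:g1} completes the proof.
\end{proof}

\begin{theorem}[Cubic law]\label{thm:cubic}
For every connected simple graph, every node $v$ and every $t\ge1$, we have $\Delta_t\le1/(\gamma^2t^3)$. Consequently, algorithm~\eqref{eq:algo} satisfies
\[
0\le H_t(v)-H_\infty(v)\le\frac{\nu^4}{\sigma^2t^3}.
\]
\end{theorem}
\begin{proof}
We may assume $\Delta_t>0$. On $B_{t-1}$, the vector $\vg^t$ is a column of the inverse of a principal submatrix of $S$, so $\vg^t\ge0$. The nonzero vector $\vmu=S_t\ff^t=\ee_v-S_t\vg^t$ vanishes on $B_{t-1}$. At any other node it equals the sum of $\vg^t$ over the neighbors. Thus $\vmu\ge0$, and $\ff^t=S_t^{-1}\vmu$ is positive.

Take $0<a<\Delta_t=f^t_v$ and apply Lemma~\ref{lem:growth} to $\ff^t/a$ on the subgraph induced by $B_t$. Since $(1-1/s)_+\le s/4$ for $s>0$,
\[
\frac{\gamma^2t^3}4\le\frac{\vphi^\top\vmu}{a}\le\frac{(\ff^t)^\top\vmu}{4a^2}=\frac{\Delta_t}{4a^2}.
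\]
Let $a$ tend to $\Delta_t$, and use Proposition~\ref{prop:mono}.
\end{proof}

For lower bounds we use \emph{antitrees}. These graphs have layers of sizes $n_0=1,n_1,n_2,\dots$, with layer $0$ equal to $\{v\}$, and two nodes are adjacent exactly when their layers are consecutive. Define
\begin{equation}\label{eq:radial}
\omega_0=1,\qquad J_k=\gamma\sum_{j=0}^kn_j\omega_j,\qquad \omega_{k+1}=\omega_k+\frac{J_k}{n_kn_{k+1}} .
\end{equation}
Then
\begin{equation}\label{eq:anti}
R_k-R_{k+1}=\frac{\gamma n_{k+1}}{J_kJ_{k+1}} .
\end{equation}
To see this, let $\boldsymbol\pi_k$ be the uniform probability vector on layer $k$. By~\eqref{eq:radial}, $S_k$ maps the vector equal to $\omega_j$ on layer $j$ to $J_k\boldsymbol\pi_k$. Hence $\hh^k$, which is constant on layers, equals $1/J_k$ on layer $k$. It follows that $S_k$ maps the restriction of $\hh^{k+1}$ to $\ee_v-(\gamma n_{k+1}/J_{k+1})\boldsymbol\pi_k$. The scalar product of this identity with $\hh^k$ is~\eqref{eq:anti}.

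\begin{proposition}[Sharpness of the constant]\label{prop:sharp}
For each fixed $\gamma>0$,
\[
\lim_{t\to\infty}\ \gamma^2t^3\sup_{\G,v}(R_t-R_\infty)=1 .
\]
Thus, for Gaussian data, no algorithm satisfies the error bound of Theorem~\ref{thm:cubic} for all large $t$ with a constant smaller than $1$.
\end{proposition}
\begin{proof}
For $1\le k\le t$ put
\[
\hat n_k=\frac{\gamma k(2t-k)}2,\qquad \hat\omega_k=\frac{2t}{2t-k},\qquad
\hat J_k=\gamma\sum_{j=1}^k\hat n_j\hat\omega_j=\frac{\gamma^2tk(k+1)}2 .
\]
These satisfy $\hat\omega_{k+1}-\hat\omega_k=\hat J_k/(\hat n_k\hat n_{k+1})$ for $k<t$. Take the antitree with $n_k=\lceil\hat n_k\rceil$ for $1\le k\le t$ and one more layer. As $n_{t+1}\to\infty$, formula~\eqref{eq:anti} gives $R_t-R_\infty\to1/(\omega_tJ_t)$.

Let $\beta=1+4/(\gamma t)$. Since $\hat n_k\ge\gamma t/2$, we have $n_0+n_1\le\beta\hat n_1$ and $n_k\le\beta\hat n_k$. We claim that
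\[
\omega_k\le\omega_1\hat\omega_k^\beta,\qquad J_k\le\beta\omega_1\hat\omega_k^{\beta-1}\hat J_k\qquad(1\le k\le t).
\]
The first inequality holds for $k=1$. If it holds up to $k$, then the second holds at $k$ by~\eqref{eq:radial} and $\omega_0\le\omega_1$. By convexity we then get
\[
\omega_{k+1}\le\omega_1\big(\hat\omega_k^\beta+\beta\hat\omega_k^{\beta-1}(\hat\omega_{k+1}-\hat\omega_k)\big)\le\omega_1\hat\omega_{k+1}^\beta ,
\]
which proves the claim. As $\omega_1\le1+2/t$ and $\hat\omega_t=2$, we obtain $\omega_tJ_t\le(1+o(1))\gamma^2t^3$. Theorem~\ref{thm:cubic} gives the opposite bound on the limit, and Remark~\ref{rem:all} gives the last assertion.
\end{proof}

\subsection{Near-optimal stopping time}
On graphs of degree at most $d$, the cubic decay becomes exponential beyond distance $\sqrt\alpha$. The two regimes together give the optimal order of $t_\eps$. Put
\[
z=\big(\eps\max\{1,\gamma\sqrt\alpha\}\big)^{-1/3}.
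\]

\begin{theorem}[Optimal stopping time]\label{thm:time}
Let $\eps>0$.
\begin{enumerate}
\item[(i)] Algorithm~\eqref{eq:algo} has $H_t(v)\le(1+\eps)H_\infty(v)$ whenever $t^3\ge(d_v+\gamma)/(\gamma^2\eps)$.
\item[(ii)] Algorithm~\eqref{eq:algo} has $t_\eps\le3\sqrt\alpha\log(1+z)+2$.
\item[(iii)] Suppose that the data are Gaussian, $d\ge2$, $\gamma\le d/3$ and $\eps\le10^{-6}/(1+\gamma)$. Then there is a graph of degree at most $d$ on which every algorithm has $t_\eps\ge\frac1{110}\sqrt\alpha\log(1+z)-1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) follows from Theorem~\ref{thm:cubic} and~\eqref{eq:Hinf}.

\emph{Part (ii).} We combine the cubic law with the standard Chebyshev estimate. Define $\theta>0$ by $\cosh\theta=1+\gamma/d$. Since $1+\gamma/d=\alpha/(\alpha-1)\ge e^{1/\alpha}$, we have $\theta\ge\sqrt{2/\alpha}$. The polynomial
\begin{equation}\label{eq:cheb}
q_k(\xi)=\frac{T_k(1+(\gamma-\xi)/d)}{T_k(1+\gamma/d)}
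\end{equation}
has $q_k(0)=1$. It satisfies $|q_k|\le1/\cosh(k\theta)$ on $[\gamma,\gamma+2d]$, which contains the spectrum of every $S_t$. Choose $k=\lceil\sqrt{2\alpha}\log(1+z)\rceil$, so that
\[
\cosh(k\theta)\ge\sinh(k\theta)\ge z+z^2/2\ge z^{3/2}.
\]

Suppose that $\gamma\sqrt\alpha\le1$. The vector $\hh^k-q_k(S_k)\hh^k$ is a polynomial of degree $k-1$ in $S_k$ applied to $\ee_v$, so it lies in $\mathcal D_k$. Hence
\[
R_k-R_\infty\le\Delta_k\le\En_k(q_k(S_k)\hh^k)\le R_k/\cosh^2(k\theta).
\]
Rearranging gives $R_k-R_\infty\le R_\infty/\sinh^2(k\theta)\le\eps R_\infty$, so $t_\eps\le k$.

Suppose now that $\gamma\sqrt\alpha>1$, so that $(z\sqrt\alpha)^3=\alpha/(\gamma\eps)$. If $z\le1$, part (i) gives $t_\eps\le\lceil z\sqrt\alpha\rceil$, which is enough. If $z>1$, let $s=\lceil\sqrt\alpha\rceil$ and $\ff\in\mathcal H_{s+k}$. For $1\le j\le k$ the vector $S_{s+k}^j\ff$ vanishes on $B_{s+k-j}$, so $q_k(S_{s+k})\ff$ agrees with $\ff$ on $B_s$. The restriction of $\ff$ to $B_s$ lies in $\mathcal H_s$. Therefore
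\[
f_v^2\le\Delta_s\En_s(\ff)\le\Delta_s\En_{s+k}(q_k(S_{s+k})\ff)\le\Delta_sz^{-3}\En_{s+k}(\ff).
\]
By~\eqref{eq:Delta}, \eqref{eq:Hinf} and Theorem~\ref{thm:cubic}, we get $\Delta_{s+k}/R_\infty\le\alpha/(\gamma s^3z^3)\le\eps$. Thus $t_\eps\le s+k$, and the bound follows from $1/\log2+\sqrt2<3$.

\emph{Part (iii).} Let $m=\lfloor d/2\rfloor\ge d/3\ge\gamma$ and $\lambda_*=\sqrt{m/\gamma}$, so that $\sqrt\alpha/2\le\lambda_*\le\sqrt\alpha$. We shall choose an integer $n$ such that, with $\lambda=\sqrt{n/\gamma}$,
\begin{equation}\label{eq:cond}
\gamma\le n\le m\le n\lambda .
\end{equation}
Consider the antitree with $n_1=m$ and $n_k=n$ for $k\ge2$. Its degrees are at most $d$. We need only consider $s=t_\eps+1\le\sqrt\alpha\log(1+z)$, and we take enough layers for all the indices below to exist.

Put $j_k=J_k/(\gamma n\lambda)$. From~\eqref{eq:radial} and~\eqref{eq:cond} we have $\omega_1\le2$, $j_1\le3$ and, for $k\ge1$,
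\[
\omega_{k+1}\le\omega_k+j_k/\lambda,\qquad j_{k+1}=j_k+\omega_{k+1}/\lambda .
\]
Hence $\max\{\omega_k,j_k\}\le3e^{2(k-1)/\lambda}$. Summing~\eqref{eq:anti} over $s\le k<s+\lambda$ gives
\[
R_s-R_\infty\ge\frac{e^{-4-4s/\lambda}}{9\gamma n\lambda}.
\]
Next let $k=\lceil\lambda\rceil$. The vector $\vg^k$ is constant on layers and vanishes on layer $k$, so the Cauchy--Schwarz inequality gives $R_k^0\le\sum_{i<k}1/(n_in_{i+1})$. With $\zeta=\gamma n\lambda/m$, Theorem~\ref{thm:cubic} yields
\[
R_\infty\le R^0_k+\Delta_k\le\frac1m+\frac\lambda{n^2}+\frac1{\gamma^2\lambda^3}=\frac{\zeta+2}{\gamma n\lambda}.
\]
By Remark~\ref{rem:all}, $R_s-R_\infty\le\eps R_\infty$. As $9e^4<500$, this forces
\begin{equation}\label{eq:lower}
s\ge\frac\lambda4\log\frac1{500\,\eps(\zeta+2)} .
\end{equation}

If $z\ge40$, take $n=m$. Then~\eqref{eq:cond} holds, $\zeta\le\gamma\sqrt\alpha$ and $\eps(\zeta+2)\le3z^{-3}$. Since $z^3/1500\ge1+z$, inequality~\eqref{eq:lower} gives $s\ge\frac18\sqrt\alpha\log(1+z)$.

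If $z<40$, the assumption on $\eps$ implies $z^{-3}=\eps\gamma\sqrt\alpha$. With $c=z/40<1$, we then have
\[
1+\gamma\le\frac1{128000\,\eps}\le\gamma c^3\lambda_*\le\frac1{64000\,\eps}.
\]
Thus $c\lambda_*\ge1+1/\gamma$ and $mc^2=\gamma(c\lambda_*)^2\ge\max\{4,\gamma\}$. Take $n=\lceil mc^2\rceil\le\frac54mc^2$. Then $\zeta$ lies between $\gamma c^3\lambda_*$ and $1.4\,\gamma c^3\lambda_*$. In particular $\zeta\ge1+\gamma$, so~\eqref{eq:cond} holds, and $500\,\eps(\zeta+2)\le1500\,\eps\zeta<e^{-3}$. Now~\eqref{eq:lower} gives
\[
s\ge\tfrac34c\lambda_*\ge\tfrac{3}{320}z\sqrt\alpha\ge\tfrac1{110}\sqrt\alpha\log(1+z).\qedhere
\]
\end{proof}

\section{Scalar messages and comparison with~\cite{RFF13}}\label{sec:scalar}
The messages of algorithm~\eqref{eq:algo} can be long, whereas those of~\cite{RFF13} are single numbers. For a comparison at equal communication per round, call an algorithm \emph{scalar} if in each round each node broadcasts one real number to its neighbors, and if all messages and outputs are linear combinations of the node's own measurements and of the numbers that it has received. The coefficients do not depend on the data.

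\begin{theorem}[Scalar messages]\label{thm:scalar}
For every connected simple graph of degree at most $d$ and every $r\ge1$, there is a scalar algorithm, with random coefficients computed beforehand from the graph, such that
\[
H_t(v)-H_\infty(v)\le\frac{\nu^4}{\sigma^2r^3}\quad\text{for all }v
\]
at a deterministic time $t=O\big(r\log(2\alpha(1+\gamma)r)\big)$. For $0<\eps\le1$, there is such an algorithm with
\[
t_\eps=O\Big(\min\Big\{\sqrt\alpha,\ \Big(\frac\alpha{\gamma\eps}\Big)^{1/3}\Big\}\log\frac{2\alpha}\eps\Big).
\]
The errors $H_t(v)$ include the expectation over the coefficients.
\end{theorem}

The algorithm halves a regularization parameter $\kappa$ until it reaches $\gamma$. For each value of $\kappa$, a sparse random set of nodes computes accurate corrections, which are then spread to the other nodes. We first prepare these two operations.

For $\kappa\ge\gamma$ put
\[
G_\kappa=(L+\kappa I)^{-1},\quad \xx^\kappa=G_\kappa\yy,\quad W=\mathrm{diag}(d_u+\kappa),\quad P=I-W^{-1}(L+\kappa I).
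\]
The rows of $G_\kappa$ are nonnegative and sum to $1/\kappa$. For a random vector $\vxi$ we use the norms
\[
\mx\vxi=\max_u(\E\xi_u^2)^{1/2}\ \le\ \op\vxi=\max_{\|\hh\|_2=1}\big(\E(\hh^\top\vxi)^2\big)^{1/2}.
\]
Since $\yy$ has covariance $\nu^2L(L+\gamma I)$, we have $\op{\xx^\kappa}\le\nu$. The vector $W^{-1}\yy$ needs no communication, and $W^{-1}\yy-\xx^\kappa=-P\xx^\kappa$ satisfies
\begin{equation}\label{eq:start}
\E(P\xx^\kappa)_u^2\le\frac{\nu^2d_u}{(d_u+\kappa)^2}\le\frac{\nu^2}{4\kappa}.
\end{equation}

Call a matrix $Q\ge0$ \emph{admissible} if $Q\hh\le\hh$ whenever $S\hh\ge0$. Products and convex combinations of admissible matrices are admissible. So is every nonnegative matrix of the form $I-U(L+\kappa I)$ with $U\ge0$, because $S\hh\ge0$ implies $\hh\ge0$. In particular, $P$ is admissible. Taking $\hh=\mathbf 1$ shows that the row sums of an admissible $Q$ are at most $1$. Taking $\hh=S^{-1}\ee_u$ gives $Q_{wu}\le h_w/h_u$, so the column sums are at most $1/(\gamma h_u)\le\alpha$. Hence
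\begin{equation}\label{eq:adm}
\mx{Q\vxi}\le\mx\vxi,\qquad \|Q\|_2\le\sqrt\alpha .
\end{equation}

\begin{lemma}[Local corrections]\label{lem:local}
Let $\rho\ge2$ be an integer and $\eta=4/(\kappa^2\rho^3)$. Define
\[
U_{wu}=((G_\kappa)_{wu}-\eta)_+,\qquad \Omega_w=\{u:U_{wu}>0\},\qquad M=I-U(L+\kappa I).
\]
Then $|\Omega_w|\le\kappa\rho^3/4$, and $u\in\Omega_w$ if and only if $w\in\Omega_u$. Each nonempty $\Omega_w$ is the node set of a tree in $\G$ with root $w$ and depth at most $\rho$. Moreover, $M$ is admissible and
\[
\mx{M(\xx^{2\kappa}-\xx^\kappa)}\le2\nu(\kappa\rho^3)^{-1/2}.
\]
\end{lemma}
\begin{proof}
The first two claims follow from the row sums and the symmetry of $G_\kappa$. Let $L'$ be the Laplacian of the subgraph induced by $\Omega_w$, and let $\ff$ be the restriction of $G_\kappa\ee_w/\eta$ to $\Omega_w$. All entries of $\ff$ exceed $1$. Edges leaving $\Omega_w$ lead to smaller values, so $(L'+\kappa I)\ff\le\ee_w/\eta$ on $\Omega_w$. Suppose that some $u\in\Omega_w$ cannot reach $w$ within $\rho$ steps inside $\Omega_w$. Lemma~\ref{lem:growth}, with center $u$ and parameter $\kappa$, then gives $\kappa^2(\rho+1)^3/4\le1/\eta$, which is false.

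Row $w$ of $M$ is the transpose of $\vmu=(L+\kappa I)\min\{G_\kappa\ee_w,\eta\mathbf 1\}$. The matrix $L+\kappa I$ maps both vectors in the minimum to nonnegative vectors. At each node the minimum equals one of them, and it is no larger than that one at the neighbors. Thus $\vmu\ge0$, and $M$ is admissible. Finally, $\xx^{2\kappa}-\xx^\kappa=-\kappa G_\kappa\xx^{2\kappa}$, so
\[
\E\big(\vmu^\top(\xx^{2\kappa}-\xx^\kappa)\big)^2\le\nu^2\kappa^2\|G_\kappa\vmu\|_2^2\le\nu^2\kappa\,\vmu^\top G_\kappa\vmu\le\nu^2\kappa\eta .\qedhere
\]
\end{proof}

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $\rho\ge2$ and $\beta=\rho^{-2}$. The matrix $K=\beta\sum_{i\ge1}(1-\beta)^{i-1}P^i$ is admissible, and its entries are at most $1/(\kappa\rho^2)$. For $0<\delta\le1/2$, there is a matrix $\tilde K$ with $\|\tilde K-K\|_2\le\delta$ such that the map $\xx\mapsto\xx^\kappa+\tilde K(\xx-\xx^\kappa)$ can be computed in $O(\rho\log(\alpha/\delta))$ scalar rounds.
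\end{lemma}
\begin{proof}
The matrix $K$ is a convex combination of powers of $P$. Also $K\le\beta(I-P)^{-1}P=\beta G_\kappa WP$, and $WP$ is the adjacency matrix. This proves the bound on the entries.

We have $K=k(P)$, where $k(\xi)=\beta\xi/(1-(1-\beta)\xi)$ satisfies $|k|\le1$ on $[-1,1]$. Let $\tau=1/T_n(1/(1-\beta))\le2e^{-n/\rho}$. Then $q=k\,(1-\tau T_n)+\tau$ is a polynomial of degree $n$, with $q(1)=1$ and $|q-k|\le2\tau$ on $[-1,1]$. The matrix $W^{1/2}PW^{-1/2}$ is symmetric with spectrum in $[-1,1]$, and $W$ has condition number at most $\alpha$. Therefore $\tilde K=q(P)$ satisfies $\|\tilde K-K\|_2\le2\tau\sqrt\alpha\le\delta$ for some $n=O(\rho\log(\alpha/\delta))$.

The Jacobi step $\xx\mapsto P\xx+W^{-1}\yy$ takes one round and fixes $\xx^\kappa$. Since $q(1)=1$, combining its iterates with the coefficients of $q$ gives the required map.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scalar}]
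Assume first that $r=2^m$ with $m\ge1$. Let $\delta=c_0/(\alpha(1+\gamma)r^9)$, where $c_0\le1/2$ is a small absolute constant. Let $\ell=O(\log(1/\delta))$ be an integer with $400^\ell/\ell!\le\delta^4$.

\emph{The algorithm.} Run stages $j=6m,6m-1,\dots,0$. Stage $j$ uses $\kappa=2^j\gamma$ and the output $\xx^{\rm in}$ of stage $j+1$. It starts from $\xx_{(0)}=W^{-1}\yy$, performs $m_j=\lceil m-j/6\rceil$ steps, and outputs $\xx_{(m_j)}$. Stage $6m$ has no steps and needs no input. Step $i$ uses the two lemmas with $\rho=2^i$, as follows.
\begin{enumerate}
\item Each node $w$ independently becomes a \emph{leader} with probability $p=\min\{1,1600/(\kappa\rho^2)\}$, and draws a uniform delay $\tau_w\in\{1,\dots,\rho\}$. For each node $u$ at depth $k\ge1$ in the tree on $\Omega_w$, leader $w$ requests the slot $(u,\tau_w+\rho-k)$. A leader is \emph{dropped} if one of its slots has more than $\ell$ requests. All this is done beforehand.
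\item In one round the nodes compute $\yy-(L+\kappa I)\xx^{\rm in}$. Then $2\rho$ phases of $\ell$ rounds follow. In phase $h$, node $u$ sends one partial sum for each retained leader which requested $(u,h)$. These sums move up the trees, so that each retained leader $w$ learns entry $w$ of
\[
\hat\xx=\xx^{\rm in}+U\big(\yy-(L+\kappa I)\xx^{\rm in}\big).
\]
\item Each retained leader adds its entry of $(\hat\xx-\xx_{(i-1)})/p$ to its entry of $\xx_{(i-1)}$. The map of Lemma~\ref{lem:smooth} is applied to the resulting vector, giving $\xx_{(i)}$.
\end{enumerate}
A step takes $O(\rho\log(1/\delta))$ rounds. The values of $\rho$ over all steps sum to at most $\sum_j4r2^{-j/6}=O(r)$, so the running time is as claimed. Note that $\rho\le r$ and $\kappa\le\gamma r^6$ throughout.

\emph{The error in one step.} Put $\va_i=\xx_{(i)}-\xx^\kappa$ and
\begin{equation}\label{eq:ahat}
\hat\va=\hat\xx-\xx^\kappa=M(\xx^{\rm in}-\xx^{2\kappa})+M(\xx^{2\kappa}-\xx^\kappa).
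\end{equation}
Let $\Sigma$ and $\Sigma'$ be diagonal, with entries $1/p$ at the leaders and at the dropped leaders respectively, and zero elsewhere. With $\vc=\hat\va-\va_{i-1}$ and $\vs=(\Sigma-I)\vc$, we have
\begin{equation}\label{eq:step}
\va_i=K\hat\va+K\vs+\vchi,\qquad \vchi=(\tilde K-K)(\hat\va+\vs)-\tilde K\Sigma'\vc .
\end{equation}
The draws of this step are independent of $\vc$. Hence $\E s_us_w=0$ for $u\ne w$, and $\E s_u^2=\frac{1-p}p\E c_u^2\le\frac{\kappa\rho^2}{1600}\E c_u^2$. Since $\sum_uK_{wu}^2\le1/(\kappa\rho^2)$, we get
\begin{equation}\label{eq:noise}
\mx{K\vs}\le\frac{\mx\vc}{40},\qquad \op\vs\le\frac{\rho\sqrt\kappa}{40}\mx\vc .
\end{equation}

A given slot at $u$ can be requested only by nodes of $\Omega_u$. They do so independently, each with probability at most $p/\rho$, and these probabilities sum to at most $400$. Conditionally on $w$ being a leader and on its delay, a union bound over its slots and over the sets of $\ell$ other nodes shows that $w$ is dropped with probability at most $\kappa\rho^3\,400^\ell/\ell!\le\delta^3$. As $1/p\le1/\delta$, it follows that $\E(\Sigma'_{ww})^2\le\delta^2$. Conditioning on $\Sigma'$ gives $\E(\hh^\top\Sigma'\vc)^2\le\op\vc^2\,\E\|\Sigma'\hh\|_2^2$, and so
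\begin{equation}\label{eq:drop}
\op{\Sigma'\vc}\le\delta\op\vc .
\end{equation}

\emph{Induction.} Let $\Gamma_j$ be the value of $\mx{\va_{m_j}}$ in stage $j$, with $\Gamma_{6m+1}=0$. Within stage $j$ put $\psi_i=2\nu(\kappa8^i)^{-1/2}$. We prove, in the order of execution, that
\begin{equation}\label{eq:ind}
\mx{\va_i}\le\tfrac98(\Gamma_{j+1}+\psi_i)\qquad\text{and, if $i\ge1$,}\qquad \op\vchi\le\min\{\nu,\psi_i/50\}.
\end{equation}
For $i=0$ this follows from~\eqref{eq:start}. We have $\psi_{m_j}\le2^{1-j/4}\nu(\gamma r^3)^{-1/2}$ and $\frac98(42\cdot2^{-1/4}+2)<42$. Therefore, once~\eqref{eq:ind} is known up to the end of stage $j$,
\begin{equation}\label{eq:stage}
\Gamma_j\le42\cdot2^{-j/4}\nu(\gamma r^3)^{-1/2}.
\end{equation}

Consider a step $i\ge1$, assuming~\eqref{eq:ind} at all earlier steps. By~\eqref{eq:adm}, \eqref{eq:ahat} and Lemma~\ref{lem:local},
\[
\mx{\hat\va}\le\Gamma_{j+1}+\psi_i,\qquad
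\mx\vc\le\big(1+\tfrac98\sqrt8\big)(\Gamma_{j+1}+\psi_i)\le4.2\,(\Gamma_{j+1}+\psi_i).
\]
By~\eqref{eq:noise} and~\eqref{eq:stage}, $\op\vs=O(\nu r^3)$ at this step and at all earlier ones.

Now expand $\hat\va$ and $\va_{i-1}$ by using~\eqref{eq:ahat} and~\eqref{eq:step} alternately, leaving the vectors $\vs$ and $\vchi$ unexpanded. In the earlier stages only the last step is visited, and the expansion ends at an initial error $-P\xx^{\kappa'}$. Each of the two vectors becomes a sum of $O(m)$ terms $Q\vxi$. Here $Q$ is deterministic and admissible, and $\vxi$ is some $\pm\xx^{\kappa'}$, an earlier $\vs$, or an earlier $\vchi$. By~\eqref{eq:adm}, both $\op{\hat\va}$ and $\op\vc$ are $O(\nu\sqrt\alpha\,r^4)$. Since $\|\tilde K\|_2\le2\sqrt\alpha$, equations~\eqref{eq:step} and~\eqref{eq:drop} give
\[
\op\vchi=O(\delta\nu\alpha r^4)=O\Big(\frac{c_0\,\nu}{(1+\gamma)r^5}\Big),
\]
with a constant independent of $c_0$ and of the step. As $\psi_i\ge2\nu(\gamma r^9)^{-1/2}$, the second part of~\eqref{eq:ind} holds if $c_0$ is small enough. The first part then follows from~\eqref{eq:step} and~\eqref{eq:noise}, because $1+\frac{4.2}{40}+\frac1{50}=\frac98$.

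\emph{The final bounds.} Since $\xx^\gamma=\xx^*$, equations~\eqref{eq:pyth} and~\eqref{eq:stage} bound the excess error at each node by $42^2\nu^2/(\gamma r^3)$. For a general $r\ge1$, run the algorithm with a power of two between $13r$ and $26r$. As $13^3>42^2$, this proves the first assertion.

We turn to $t_\eps$. If $\gamma\eps\ge1$, then by~\eqref{eq:start} and~\eqref{eq:Hinf} the estimate $W^{-1}\yy$, with $\kappa=\gamma$, is already near-optimal. Otherwise let $r=(\alpha/(\gamma\eps))^{1/3}\ge1$. If $r\le\sqrt\alpha$, use the first assertion and~\eqref{eq:Hinf}, noting that $1+\gamma\le2/\eps$. If $r>\sqrt\alpha$, use the Chebyshev estimate $(I-q_k(S))\xx^*$, with $q_k$ as in~\eqref{eq:cheb}. It is a polynomial of degree $k-1$ in $S$ applied to $\yy$. Its excess error is at most $\nu^2/\cosh^2(k\theta)$, which is at most $\eps\nu^2/\alpha$ for some $k=O(\sqrt\alpha\log(2\alpha/\eps))$.
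\end{proof}

\begin{remark}[Deterministic coefficients]
For the average error considered in~\cite{RFF13}, some outcome of the draws is at least as good as the expectation. Fixing it gives a deterministic scalar algorithm with the same bounds on that average.
\end{remark}

For fixed $\gamma$ and $\eps$, the bound of~\cite{RFF13} has order $d\log d$, and Theorem~\ref{thm:scalar} replaces it by $d^{1/3}\log d$. This gain cannot be obtained from step sizes or momentum terms tuned to $d$ and $\gamma$, even for the average error. The proof uses Markov's inequality for polynomials, in the manner of~\cite{NS94}.

\begin{proposition}[Limits of polynomial iterations]
Let $d\ge2$ and $\eps\le1/(4(1+\gamma)(2+\gamma))$. Let $\pi$ be a polynomial of degree at most $t$ such that $\xx[t]=\pi(L)\yy$ has $H_t\le(1+\eps)H_\infty$ on all graphs of degree at most $d$. Then $(t+1)^2\ge\lfloor d/2\rfloor/(4+2\gamma)$.
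\end{proposition}
\begin{proof}
Put $n=\lfloor d/2\rfloor$ and $q(\xi)=1-(\xi+\gamma)\pi(\xi)$, so that $q(-\gamma)=1$ and $\xx^*-\xx[t]=q(L)\xx^*$. For $1\le k\le n$, join two cliques of size $n$ by a $k$-regular bipartite graph. The degrees lie between $n$ and $d$, and $2k$ is an eigenvalue of $L$. By~\eqref{eq:pyth},
\[
H_t-H_\infty\ge\frac{\nu^2}{2n}\,\frac{2k}{2k+\gamma}\,q(2k)^2\ge\frac{\nu^2q(2k)^2}{n(2+\gamma)} .
\]
The estimate $y_v/d_v$ shows that $H_\infty\le\nu^2(1+\gamma)/n$. Hence $|q(2k)|\le1/2$ for $1\le k\le n$.

Let $\bar q\ge1$ be the maximum of $|q|$ on $[-\gamma,2n]$. Each point of this interval is within $2+\gamma$ of some $2k$, so $\max|q'|\ge\bar q/(4+2\gamma)$ there. Markov's inequality gives $\max|q'|\le2(t+1)^2\bar q/(2n+\gamma)$, and the claim follows.
\end{proof}

\section{Conclusion}
On any simple graph, all the measurements beyond distance $t$ are worth at most $\nu^4/(\sigma^2t^3)$ to the linear estimate of a node. For Gaussian data with fixed variances and fixed small $\eps$, the worst-case time for all nodes to become near-optimal has order $d^{1/3}$, and scalar messages with precomputed coefficients lose at most a logarithmic factor. Our lower bounds for general algorithms concern the worst node, and we claim no optimality for the network average. The constants in the scalar algorithm are large, and we do not claim that its error is monotone. It remains open whether its logarithmic factor can be removed, and whether the same speed is possible with scalar messages when the graph is not known in advance.

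\end{document}
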